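# Product Unit Networks with One or Two Inputs and Superlinear VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitt constructed two-hidden-layer product unit networks of superlinear VC dimension in which the number of inputs grows with the network. We ask how many inputs superlinearity requires, and we determine this number for every depth. With one hidden layer it is two: bivariate polynomials with $k$ monomials shatter $\Omega(k\log k)$ points. With more layers it is one: networks with a single input and $W$ weights reach VC dimension $W(\log W)^{1-o(1)}$ with two hidden layers, and $\Omega(W\log W)$ with three.

## 1 Introduction

A product unit, as proposed by Durbin and Rumelhart [4], raises its inputs to adjustable powers and multiplies the results. Schmitt [11] proved that shallow networks of these units can store an unbounded number of bits per weight. His networks have two hidden layers with at most $k$ nodes, at most $W$ weights, and Vapnik-Chervonenkis (VC) dimension at least $(W/32)\log(k/16)$. The result requires $k\le 2^{n/2+2}$, where $n$ is the number of inputs. A condition of this kind is inherent in the construction, which reserves an input node for each of the roughly $\log k$ bits that a weight holds. For a fixed input space it therefore yields nothing superlinear.

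This paper asks how many inputs are really needed. For one hidden layer of product units, that is, for sparse polynomials, the following is known. Karpinski and Werther [9] showed that univariate polynomials with $k$ monomials have VC dimension linear in $k$. For $n$ variables Schmitt [13] obtained the lower bound $nk+1$. The stronger bound $\Omega(nk\log k)$ follows for $n\ge4$ from a theorem of Csikós, Mustafa and Kupavskii [2] on unions of $k$ half-spaces, since in logarithmic coordinates a sum of $k$ product units can imitate such a union. This argument cannot go below four inputs, because in dimensions two and three these unions have linear VC dimension [3]. For a single input, imitating threshold or rectified linear networks meets a similar obstacle. With two hidden layers they compute functions with $O(W)$ linear pieces, so their VC dimension is linear.

We show that product units overcome both obstacles. One hidden layer gives VC dimension at least $(W/32)\log(k/4)$ for all $n\ge2$ and $k\ge4$. Thus Schmitt's bound holds with one layer fewer and with no relation between $k$ and $n$. With a single input, Schmitt's arrangement of layers (product units, then linear units, then a product of quotients) achieves $W(\log W)^{1-o(1)}$, and three hidden layers achieve $\Omega(W\log W)$. In the remaining case of one input and one hidden layer, the VC dimension is linear however the unit types are mixed.

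The bounds for one and three hidden layers are elementary. The bound for two hidden layers uses Frijio's recent counterexample [8] to the $\tau$-conjecture for Newton polygons [10]. We also derive a weaker, still superlinear, bound from an earlier theorem of Dvir and Liu [5].

## 2 Networks and Their Dimensions

We use the model of [11]. On inputs $x_1,\dots,x_p$, a *product unit* computes $x_1^{w_1}\cdots x_p^{w_p}$ and a *linear unit* computes $w_0+w_1x_1+\dots+w_px_p$. The weights are real, but a negative number may be raised only to an integer power. A *network* is a feedforward circuit of such units with one output node. It has $L$ *hidden layers* if its longest path from an input to the output has $L+1$ edges. The number $W$ counts all weights, whether fixed or adjustable. A weight setting is considered on a set of inputs only if the output is defined on the whole set.

A network classifies an input as 1 if its output reaches a fixed threshold, and as 0 otherwise. Unless stated otherwise, the threshold is 0 for a linear output node and 1 for a product output node. A set is *shattered* if each of its $\{0,1\}$-labelings is produced by some weight setting. The *VC dimension* is the largest size of a shattered set. The *pseudo dimension* is defined in the same way for pairs $(x,y)$, which are classified as 1 if the output on $x$ is at least $y$. It bounds the VC dimension from above for every threshold.

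We need Sauer's lemma in the following form [1, Chapter 3]: a family of subsets of an $m$-element set that shatters no set of more than $d$ elements, where $1\le d\le m$, has at most $(em/d)^d$ members. We write $\log$ for the binary logarithm.

## 3 Superlinear Lower Bound for Two Inputs

We begin with one hidden layer. The following bound is superlinear as soon as $n=2$.

**Theorem 1.** *Let $n\ge2$, $h\ge1$ and $k=2^{h+1}$. The network with $n$ inputs, one hidden layer of $k$ product units and a linear output node shatters a subset of $(0,1]^n$ of cardinality $(n-1)\,h\,2^{h-1}$. This holds even if all exponents are positive integers and the weights from the hidden layer to the output are fixed to $\pm1$.*

On a suitably stretched grid a monomial behaves like the indicator function of a quadrant, so a sum of monomials counts the points of a set that are dominated by the input. The next lemma shows that many such counts can be controlled independently. Its proof uses the binary nets of discrepancy theory and their known encoding by bit vectors, which Wei and Yi [14] applied to space bounds for range counting. Stretched grids serve in [2] to turn orthants into half-spaces.

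**Lemma 2.** *Let $h\ge1$ and $G=\{0,\dots,2^h-1\}$. There are a set $C\subseteq (G\setminus\{0\})^2$ of cardinality $h2^{h-1}$ and integers $d_c$, $c\in C$, with the following property. For every $\chi:C\to\{0,1\}$ there is a map $\pi:G\to G$ such that*

$$|\{u\in G: u<c_1,\ \pi(u)<c_2\}|=d_c+\chi(c)\qquad\text{for all }c=(c_1,c_2)\in C .$$

*Proof.* Write the elements of $G$ with $h$ binary digits, the most significant first. For a binary word $p$ of length $|p|\le h$, let $I_p\subseteq G$ be the interval of numbers that begin with $p$. To each pair of words $p,q$ with $|p|+|q|=h-1$ we assign the point

$$c(p,q)=(\min I_{p1},\ \min I_{q1}),$$

and we let $C$ be the set of these points. The number $\min I_{p1}$ has digits $p10\dots0$ and hence determines $p$. So the points are distinct, and $|C|=h2^{h-1}$.

Let $\chi$ be given, and write $\chi(p,q)$ for $\chi(c(p,q))$. For $u=u_1\dots u_h$ define the digits of $\pi(u)=v_1\dots v_h$ successively by

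$$v_t=u_{h-t+1}\oplus1\oplus\chi(u_1\dots u_{h-t},\ v_1\dots v_{t-1}),\qquad t=1,\dots,h, \tag{1}$$

where $\oplus$ is addition modulo 2. Put $P=\{(u,\pi(u)):u\in G\}$.

**Claim 3.** *If $|p|+|q|=h$, then $I_p\times I_q$ contains exactly one point of $P$.*

The claim says that for each $t=0,\dots,h$ the map $u\mapsto(u_1\dots u_{h-t},\,v_1\dots v_t)$ is a bijection onto $\{0,1\}^{h-t}\times\{0,1\}^t$. This is clear for $t=0$. Passing from $t-1$ to $t$ replaces the digit $u_{h-t+1}$ by $v_t$. By (1), these two digits differ by a function of the digits that are kept, so the step is invertible. This proves the claim.

Now let $c=c(p,q)\in C$, and put $a=\min I_p$ and $b=\min I_q$. The grid points of $[0,c_1)\times[0,c_2)$ are partitioned by the three sets

$$[0,a)\times[0,c_2),\qquad I_{p0}\times[0,b),\qquad I_{p0}\times I_{q0}.$$

The first is a disjoint union of boxes $I_{p'}\times I_{q'}$ with $|p'|=|p|$ and $|q'|=|q|+1$. The second is a disjoint union of boxes with $|p'|=|p|+1$ and $|q'|=|q|$. Let $d_c$ be the total number of these boxes, which does not depend on $\chi$. By Claim 3 they contain exactly $d_c$ points of $P$.

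For the third set, consider the unique point of $P$ in $I_{p0}\times I_q$, and let $t=|q|+1$. This point has $u_{h-t+1}=0$, so (1) gives $v_t=1\oplus\chi(c)$. Hence it lies in $I_{p0}\times I_{q0}$ if and only if $\chi(c)=1$. □

It remains to replace quadrants by monomials and to cancel the offsets $d_c$.

*Proof (Theorem 1).* Let $M=4k$. For $j,u\in G$ put

$$\xi(j)=\exp(-M^{-2j}),\qquad a(u)=M^{2u+1}.$$

Then $\xi(j)^{a(u)}=\exp(-M^{2(u-j)+1})$, and therefore

$$1-1/M\le \xi(j)^{a(u)}\le1\quad\text{if }u<j,\qquad 0\le\xi(j)^{a(u)}\le 1/M\quad\text{if }u\ge j. \tag{2}$$

For $i=2,\dots,n$ and $c\in C$, let $s_{i,c}$ be the vector with first component $\xi(c_1)$, with $i$-th component $\xi(c_2)$, and with all other components equal to 1. These are $(n-1)h2^{h-1}$ distinct vectors.

Let $\chi$ be a labeling of them. For each $i$, apply Lemma 2 to the function $c\mapsto\chi(s_{i,c})$ and call the resulting map $\pi_i$. Define

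$$f_\chi(x)=\sum_{u\in G}x_1^{a(u)}\,x_2^{a(\pi_2(u))}\cdots x_n^{a(\pi_n(u))}.$$

By (2), at $x=s_{i,c}$ the term with index $u$ is within $2/M$ of 1 if $u<c_1$ and $\pi_i(u)<c_2$, and within $2/M$ of 0 otherwise. There are $k/2$ terms, so

$$|f_\chi(s_{i,c})-d_c-\chi(s_{i,c})|\le k/M=1/4 . \tag{3}$$

Apply the same construction to the labeling $1-\chi$. The polynomial $f_\chi-f_{1-\chi}$ is a sum of $k/2$ monomials with coefficient $1$ and $k/2$ monomials with coefficient $-1$. By (3) it is at least $1/2$ where $\chi=1$ and at most $-1/2$ where $\chi=0$. □

**Corollary 4.** *Let $n\ge2$ and $k\ge4$. The network with $n$ inputs, one hidden layer of $k$ product units and a linear output node, which has $W=(n+1)k+1$ weights, has VC dimension at least*

$$(n-1)(k/8)\log(k/4)\ \ge\ (W/32)\log(k/4).$$

*Proof.* Use Theorem 1 with $2^{h+1}\le k<2^{h+2}$ and give the unused units output weight 0. The displayed inequality follows from $4(n-1)k\ge W$. □

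Two variants follow at once. First, negative weights can be avoided at the price of a third input $z$. By (3), for $z=1/(d_c+1/2)$ the polynomial $zf_\chi(x_1,x_2)$, all of whose coefficients are 1, reaches the threshold 1 exactly where $\chi=1$. Second, the substitution $x_i=e^{y_i}$ turns a monomial with exponent vector $w$ into a positive constant times $e^{\|y\|^2/2}e^{-\|y-w\|^2/2}$. So linear combinations of $k$ Gaussians of one common width in the plane also have VC dimension $\Omega(k\log k)$.

## 4 Superlinear Lower Bounds for One Input

We next keep the layers used in [11] and allow only one input.

**Theorem 5.** *For every sufficiently large $W$ there is a network with at most $W$ weights and VC dimension at least $W(\log W)^{1-o(1)}$ that has the following form: a single input, a first hidden layer of product units, a second hidden layer of linear units, and a product output node whose exponents are fixed to $\pm1$.*

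Arithmetic progressions now take over the role of quadrants. Their cost is governed by the polynomials

$$\theta_{N,y}(X)=\sum_{a=0}^{N-1}y^{a^2}X^a .$$

Say that a univariate polynomial has *type* $(p,r,t)$ if it is a sum of $p$ products, each consisting of $r$ real polynomials with at most $t$ monomials. Let $s(N)$ be the least value of $p\,2^r(rt+2)$ over all triples such that $\theta_{N,y}$ has type $(p,r,t)$ for every $y\in(0,1)$. The triple $(1,1,N)$ gives $s(N)\le2N+4$. We shall see that any saving $s(N)=o(N)$ yields superlinear VC dimension.

The first lemma is in the spirit of the probabilistic bounds for $k$-fold unions due to Eisenstat and Angluin [6, 7]. What matters here is that the progressions have only logarithmic length.

**Lemma 6.** *Let $N\ge32$ be a multiple of 8 and let $K=N2^{N/8}$. The unions of $K$ arithmetic progressions of $N$ integers each shatter a set of at least $KN/100$ integers.*

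*Proof.* Put $g=2^{N/8}$, so that $K=Ng$. Consider the $m=3KN$ integer points $(i,z)$ with $0\le i<N$ and $0\le z<3K$. A *line* is a set

$$\ell_{A,B}=\{(i,A+iB):0\le i<N\},\qquad A\in\{0,2,\dots,2K-2\},\quad B\in\{0,\dots,g-1\}.$$

Two distinct lines share at most one point. A point $(i,z)$ with odd $i$ lies on at most $g/2$ lines, since $B$ must have the parity of $z$ and determines $A$.

For each $A$ choose one line $\ell_{A,B}$, uniformly and independently, and let $U$ be the union of the $K$ chosen lines. Fix a line $\ell$. If $\ell$ is not chosen but is contained in $U$, then its $N/2$ points with odd $i$ lie on $N/2$ distinct chosen lines. There are at most $(g/2)^{N/2}$ candidates for this tuple of lines, and each candidate is chosen with probability at most $g^{-N/2}$. So this event has probability at most $2^{-N/2}$.

There are $Kg=N2^{N/4}$ lines, and $N2^{-N/4}\le1/2$. Hence for at least half of the $g^K$ choices the only lines contained in $U$ are the chosen ones. These choices give pairwise distinct unions, so the number of unions is at least

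$$g^K/2=2^{m/24-1}\ge2^{m/25}.$$

If the unions shattered no set of more than $m/300$ points, Sauer's lemma would bound their number by $(300e)^{m/300}<2^{m/30}$. Thus they shatter a set of more than $m/300=KN/100$ points. Finally, the injection $(i,z)\mapsto3Ki+z$ maps $\ell_{A,B}$ onto an arithmetic progression with difference $3K+B$. □

**Lemma 7.** *Let $N$ and $K$ be as in Lemma 6, and let $W\ge2Ks(N)$. There is a network of the form described in Theorem 5 with at most $W$ weights and VC dimension at least $WN/(400\,s(N))$.*

*Proof.* Let $(p,r,t)$ attain $s(N)$, and put $q=\lfloor W/(2Ks(N))\rfloor$, so that $q\ge W/(4Ks(N))$. Take $q$ widely separated translates of the configuration in Lemma 6. This gives a set $S\subseteq\mathbb Z$ that is shattered by unions of $qK$ progressions of length $N$, with

$$|S|\ge qKN/100\ge WN/(400\,s(N)).$$

We shatter the inputs $e^v$, $v\in S$, first with polynomials and then with a network.

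For a progression $P=\{b,b+d,\dots,b+(N-1)d\}$ of nonnegative integers and a positive integer $T$, let

$$g_P(x)=\sum_{u\in P}e^{-Tu^2}x^{2Tu}
= e^{-Tb^2}x^{2Tb}\;\theta_{N,y}\!\left(e^{-2Tbd}x^{2Td}\right),\qquad y=e^{-Td^2}.$$

The second expression shows that $g_P$ has type $(p,r,t)$. The first shows that for every integer $v$, as $T\to\infty$,

$$e^{-Tv^2}g_P(e^v)=\sum_{u\in P}e^{-T(u-v)^2}\ \longrightarrow\ \begin{cases}1&\text{if }v\in P,\\0&\text{otherwise.}\end{cases} \tag{4}$$

Let $(S_0,S_1)$ be a partition of $S$. Choose $qK$ progressions whose union meets $S$ in $S_1$, and $qK$ progressions whose union meets $S$ in $S_0$. Let $F$ be the sum of the $g_P$ over the first family minus their sum over the second. Then $F$ has type $(2qKp,r,t)$. By (4), for large $T$ the value $F(e^v)$ is positive on $S_1$ and negative on $S_0$.

We now construct a fixed network that can reproduce the nonzero signs of any polynomial of this type on a finite set of positive inputs. For real numbers $Q_1,\dots,Q_r$ and $\varepsilon\to0$,

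$$\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}(-1)^{|J|+1}\ln\Big(1+\varepsilon\sum_{j\in J}Q_j\Big)=(r-1)!\,\varepsilon^r\,Q_1\cdots Q_r+O(\varepsilon^{r+1}). \tag{5}$$

To see this, expand the logarithm and use the standard polarization identity: the sum $\sum_J(-1)^{r-|J|}(\sum_{j\in J}Q_j)^l$ vanishes for $1\le l<r$ and equals $r!\,Q_1\cdots Q_r$ for $l=r$.

Write $F=\sum_{i=1}^{2qKp}\prod_{j=1}^rQ_{ij}$, where each $Q_{ij}$ has at most $t$ monomials, and define

$$R(x)=\prod_{i=1}^{2qKp}\ \prod_{\emptyset\ne J\subseteq\{1,\dots,r\}}\Big(1+\varepsilon\sum_{j\in J}Q_{ij}(x)\Big)^{(-1)^{|J|+1}}.$$

For small $\varepsilon>0$ all brackets are positive at our finitely many inputs, and (5) gives $\ln R=(r-1)!\,\varepsilon^rF+O(\varepsilon^{r+1})$ there. Hence, for $\varepsilon$ small enough, $R(e^v)>1$ on $S_1$ and $R(e^v)<1$ on $S_0$.

The function $R$ is computed with one product unit for each monomial of each $Q_{ij}$, one linear unit for each bracket, and an output node with exponents $\pm1$. If every $Q_{ij}$ is padded to $t$ terms with zero coefficients, the wiring does not depend on the partition. Each index $i$ accounts for at most $rt+(2^r-1)(rt+2)\le2^r(rt+2)$ weights. The total is therefore at most $2qKs(N)\le W$. □

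*Proof (Theorem 5).* We use the following result of Frijio [8, Theorem 1.1]. For all large $\nu$ there are an integer $H\ge0$ and polynomials $Q_{ij}\in\mathbb Q[X,Y]$ with at most $t$ monomials each such that

$$Y^H\sum_{a=0}^{2^\nu-1}(-1)^aX^aY^{a^2}=\sum_{i=1}^p\prod_{j=1}^rQ_{ij}(X,Y),$$

where $\log(prt)=O(\nu/(\log\nu)^{1/4})$ and $r\le\log\nu$. (The bound on $r$ is the stopping rule of the construction, stated at the beginning of Section 5 of [8].)

Replace $X$ by $-X$, put $Y=y$ and divide by $y^H$. This shows that $\theta_{N,y}$ has type $(p,r,t)$ for $N=2^\nu$. Since $2^r\le\nu$, we obtain $s(N)=N^{o(1)}$ for powers of two.

Given a large $W$, let $N$ be the power of four with $N\le\log W<4N$. Then $2Ks(N)\le2N(2N+4)W^{1/8}\le W$, so Lemma 7 applies. It yields VC dimension at least $WN^{1-o(1)}=W(\log W)^{1-o(1)}$. □

Superlinearity itself does not depend on [8]. Dvir and Liu [5] proved that Toeplitz matrices are not rigid. In particular, there is a constant $0<\gamma<1$ such that for large $l$ every $l\times l$ Toeplitz matrix is the sum of a complex matrix of rank at most $\rho=l/\exp((\log l)^\gamma)$ and a matrix with at most $l^{3/2}$ nonzero entries. For a real Toeplitz matrix, taking real parts gives a real decomposition with rank at most $2\rho$. Now

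$$\theta_{l^2,y}(X)=\sum_{i,j=0}^{l-1}y^{-l(i-j)^2}\,\big(y^{(l+1)i^2}X^i\big)\big(y^{(l^2+l)j^2}X^{lj}\big)$$

is a bilinear form with a Toeplitz matrix. Each rank-one summand contributes a product of two polynomials with at most $l$ monomials, and the sparse part splits into $\lceil\sqrt l\,\rceil$ such polynomials. Thus $s(l^2)=O(l\rho)$. With $N=l^2$ chosen as above, Lemma 7 gives VC dimension at least $W\exp((\log\log W)^{\gamma'})$ for some $\gamma'>0$ and all large $W$.

With one more hidden layer we obtain the full logarithmic factor. The idea is to generate the second input of Theorem 1 from the first.

**Theorem 8.** *For every $k\ge4$ there is a network with one input, three hidden layers and at most $5k$ weights whose VC dimension is at least $(k/8)\log(k/4)$.*

*Proof.* Let $2^{h+1}\le k<2^{h+2}$, and let $S\subseteq(0,1)^2$ be the set shattered in the proof of Theorem 1 for $n=2$. It has $h2^{h-1}$ points, but their first components take only the values $\xi(1),\dots,\xi(2^h-1)$. The finitely many polynomials that shatter $S$ do not vanish on $S$. So there is a $\delta>0$, smaller than all distances between the $\xi(j)$, such that moving a point of $S$ horizontally by at most $\delta$ changes none of their signs. Put

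$$y(x)=\prod_{j=1}^{2^h-1}\big(\lambda(x-\xi(j))\big)^2,$$

with $\lambda$ so large that $y(\xi(j)+\delta)\ge1$ for all $j$. For every point $(\xi(j),\eta)\in S$ the intermediate value theorem provides an $x\in(\xi(j),\xi(j)+\delta)$ with $y(x)=\eta$. These $|S|$ numbers are distinct. They are shattered by the functions $f(x,y(x))$, where $f$ runs through the polynomials that shatter $S$.

The first hidden layer consists of $2^h$ linear units, computing $x$ and the terms $\lambda(x-\xi(j))$. The second consists of two product units, computing $x$ and $y(x)$. The network of Theorem 1 is placed on top of these. The number of weights is at most $3\cdot2^h+3\cdot2^{h+1}+1\le5k$. □

## 5 Linear Upper Bound for One Input and One Hidden Layer

For a linear output node the following bound is essentially that of Karpinski and Werther [9]. We give a proof that covers all combinations of unit types.

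**Theorem 9.** *A network with one input and one hidden layer of $k$ nodes has pseudo dimension at most $8k+5$, even if the input is also connected to the output node.*

*Proof.* Suppose that $(x_1,y_1),\dots,(x_m,y_m)$ are shattered, where $x_1\le\dots\le x_m$. The two alternating labelings give network functions $f$ and $g$ such that $f(x_i)-g(x_i)$ is positive for even $i$ and negative for odd $i$. In particular, the $x_i$ are distinct.

Assume first that the output node is linear. On each of the half-lines $x>0$ and $x<0$, the function $f-g$ is a linear combination of at most $2k+2$ real powers of $|x|$. By Descartes' rule of signs for real exponents, it vanishes identically there or has at most $2k+1$ zeros. So each half-line contains at most $2k+2$ of the $x_i$, and $m\le4k+5$.

Now assume that the output node is a product unit. Let $Z$ consist of 0 and the zeros of the nonconstant hidden linear units in the two weight settings, so that $|Z|\le2k+1$. Consider a component $I$ of $\mathbb R\setminus Z$ that contains $m_I\ge2$ of the $x_i$. Both $f$ and $g$ are defined and have constant sign on $I$. Since $f-g$ changes sign, neither of them is zero on $I$, and $f/g$ is not constant. Therefore

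$$\varphi(x)=\ln|f(x)|-\ln|g(x)|=\text{const}+\sum_{z\in Z}\lambda_z\ln|x-z|$$

on $I$, where the $\lambda_z$ do not depend on $I$ and are not all zero.

The function $\varphi$ has at least $m_I-1$ zeros in $I$, so its derivative $\sum_z\lambda_z/(x-z)$ has at least $m_I-2$. This rational function has at most $2k$ zeros altogether. Summing over the $|Z|+1$ components, and counting the points of $Z$ separately, we get $m\le|Z|+2(|Z|+1)+2k\le8k+5$. □

Corollary 4 and Theorems 5, 8 and 9 together answer our question.

**Corollary 10.** *Fix $n,L\ge1$, and let $V(W)$ be the largest VC dimension of a network with $n$ inputs, at most $L$ hidden layers and at most $W$ weights. Then $V(W)=O(W)$ if and only if $n=L=1$. For $n=1$ and $L=2$ we have $V(W)\ge W(\log W)^{1-o(1)}$, and in all remaining cases $V(W)=\Omega(W\log W)$.*

## 6 Conclusions

The superlinear VC dimension of shallow product unit networks does not require a large input space. It appears as soon as there is a second input or a second hidden layer. In particular, the linear bound that Descartes' rule gives for univariate sparse polynomials already fails for two variables. The lower bounds on sample size that follow from the VC dimension [1] therefore apply to learning with these networks in the plane and on the line. Since the proof of Theorem 1 separates the classes with margin $1/2$, it also bounds the fat-shattering dimension at that scale from below.

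Several questions remain. For one input and two hidden layers our bound falls short of $W\log W$ by a factor $(\log W)^{o(1)}$. We do not claim that any of the superlinear bounds is tight, as the general upper bounds of [12] are polynomials of higher degree. The exponents in Theorem 1 are as large as $k^{\Theta(k)}$, and we do not know whether bivariate polynomials with $k$ monomials and degree polynomial in $k$ have superlinear VC dimension. Finally, when all output weights are positive we have shown that three inputs suffice, which leaves the case of two inputs open.
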